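\documentclass[11pt]{article}
\usepackage{latexsym,times}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pend}{\hspace*{\fill}$\Box$}
\newenvironment{pf}{\noindent(Proof)\ }{\pend\par\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mn}{M${}^\natural$}

\begin{document}

\title{A Short Proof of the Characterization\\ of Ordinal Weak-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujishige, Kojima, and Yokote proved that a set function is ordinally
weak-concave if and only if, on every interval of the Boolean lattice, its
local maximizers are global and its maximizers form an \Mn-convex set. Their
proof rests on the description of generalized polymatroids by edge directions.
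We give a short proof from the definitions alone. The polyhedral theory is
replaced by a single minimal-counterexample argument, which follows four
elements and then passes to complements.
\end{abstract}

\section{Introduction}\label{sec:intro}

S.~Fujishige, F.~Kojima, and K.~Yokote~\cite{FKY} introduced {\it ordinal
weak-concavity} as a relaxation of the ordinal concavity used in market design
by Hafalir, Kojima, Yenmez, and Yokote~\cite{HKYY}. Both notions are variants
of the quasi M-concavity of Murota and Shioura~\cite{MS2003}. The central
result of \cite{FKY}, Theorem~2.11 there, characterizes ordinal weak-concavity
by the behavior of maximizers on intervals. The purpose of this note is to
prove that theorem by a short argument that uses no outside result.

We keep the notation of \cite{FKY}. Throughout, $E$ is a finite nonempty set.
We write $X+x$ and $X-x$ for the sets obtained from $X\subseteq E$ by inserting
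and deleting an element $x$. The symbol $\emptyset$ also serves as a null
element outside $E$, with $X\pm\emptyset=X$. An {\it exchange pair} for
$(X,Y)$, where $X,Y\subseteq E$, is a pair $(a,b)\neq(\emptyset,\emptyset)$
with
\[
 a\in(X\setminus Y)\cup\{\emptyset\},\qquad
 b\in(Y\setminus X)\cup\{\emptyset\}.
\]
It is {\it feasible} in a family $\F\subseteq 2^E$ if both $X-a+b$ and $Y+a-b$
belong to $\F$.

\begin{definition}[Ordinal Weak-Concavity \cite{FKY}]\label{def:w}
We call $u:2^E\to\mathbb{R}$ {\rm ordinally weak-concave}, or {\rm ordinally
w-concave}, if any two distinct sets $X,Y\subseteq E$ have an exchange pair
$(a,b)$ for which at least one of the following holds:
\begin{itemize}
\item[{\rm (i)}] $u(X)<u(X-a+b)$;
\item[{\rm (ii)}] $u(Y)<u(Y+a-b)$;
\item[{\rm (iii)}] $u(X)=u(X-a+b)$ and $u(Y)=u(Y+a-b)$.
\end{itemize}
\end{definition}

\begin{definition}[\Mn-Convexity \cite{Murota2003,MS1999}]\label{def:M}
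A nonempty family $\F\subseteq 2^E$ is an {\rm \Mn-convex set}, or a
{\rm generalized matroid}, if for all $X,Y\in\F$ and all $x\in X\setminus Y$
some exchange pair $(x,y)$ for $(X,Y)$ is feasible in $\F$.
\end{definition}

\begin{remark}{\rm
The difficulty of the theorem lies in a difference of quantifiers.
Definition~\ref{def:w} supplies {\it some} exchange pair, whereas
Definition~\ref{def:M} demands one with a {\it prescribed} first entry. In
\cite[Proposition~2.1]{FKY} this gap is bridged by taking a convex hull,
determining its edge directions, and appealing to
\cite[Theorem~17.1]{Fuji2005} and the correspondence between generalized
polymatroids and \Mn-convex sets. Our contribution is a direct proof of that
proposition. The other steps are easy and follow the ideas of \cite{FKY}.
We prove them in full, working on intervals so that minors are not needed.
\pend}
\end{remark}

Section~\ref{sec:main} contains the whole proof. In
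Section~\ref{sec:discussions} we treat general domains and compare the argument
with earlier work on exchange axioms. Section~\ref{sec:concluding} concludes.

\section{Ordinally Weak-Concave Functions}\label{sec:main}

The {\it distance} between two sets $X,Y\subseteq E$ is the size $|X\Delta Y|$
of their symmetric difference.

\subsection{Intervals and complements}\label{sec:basic}

An {\it interval} is a family $[A,B]=\{Z\mid A\subseteq Z\subseteq B\}$ with
$A\subseteq B\subseteq E$. An interval containing $X$ and $Y$ also contains
$X-a+b$ and $Y+a-b$ for every exchange pair $(a,b)$ for $(X,Y)$, since these
sets lie between $X\cap Y$ and $X\cup Y$.

Write $\overline{X}=E\setminus X$ and
$\F^\bullet=\{\overline{X}\mid X\in\F\}$. The pairs $(X,Y)$ and
$(\overline{Y},\overline{X})$ have the same distance and the same exchange
pairs $(a,b)$, and
\[
 \overline{Y}-a+b=\overline{Y+a-b},\qquad
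 \overline{X}+a-b=\overline{X-a+b}.
\]
This gives the following symmetry.
\begin{itemize}
\item[$(*)$] An exchange pair is feasible for $(X,Y)$ in $\F$ if and only if it
is feasible for $(\overline{Y},\overline{X})$ in $\F^\bullet$.
\end{itemize}

\subsection{The simultaneous exchange property}\label{sec:exchange}

As in \cite{FKY}, we consider a weak exchange property of a family
$\F\subseteq 2^E$.
\begin{itemize}
\item[$(\dagger)$] Any two distinct members of $\F$ have an exchange pair that
is feasible in $\F$.
\end{itemize}

\begin{proposition}\label{prop:exchange}
A nonempty family $\F\subseteq 2^E$ satisfies $(\dagger)$ if and only if it is
an \Mn-convex set.
\end{proposition}

\begin{pf}
{\sl The if part}\/: Name two distinct members $X,Y$ so that $X\not\subseteq Y$,
and apply Definition~\ref{def:M} to any $x\in X\setminus Y$.

{\sl The only-if part}\/: Call $(\F,X,Y,x)$ a {\it counterexample} if
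$\F\subseteq 2^E$ satisfies $(\dagger)$, $X,Y\in\F$, $x\in X\setminus Y$, and no
exchange pair $(x,y)$ for $(X,Y)$ is feasible in $\F$. Suppose that one exists,
and choose it with $d=|X\Delta Y|$ as small as possible, the family being
allowed to vary as well. Then the exchange of Definition~\ref{def:M} is
available for any two members of $\F$ at distance less than $d$.

Let $(a,b)$ be any feasible exchange pair for $(X,Y)$. There is one by
$(\dagger)$, and necessarily $a\neq x$. We claim that
\begin{equation}\label{eq:claim}
 X-x+b\in\F.
\end{equation}

The pair $(X-a+b,\,Y)$ has distance less than $d$. Exchanging $x$ in this pair,
we obtain $y\in((Y\setminus X)-b)\cup\{\emptyset\}$ with
\[
 W:=X-a-x+b+y\in\F,\qquad Y+x-y\in\F.
\]
Since $(x,y)$ is not feasible for $(X,Y)$, it follows that
\begin{equation}\label{eq:no}
 W+a-b=X-x+y\notin\F.
\end{equation}

As $Y+a-b\in\F$, we see from (\ref{eq:no}) that $W\neq Y$. Thus $X\Delta W$ is
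a proper subset of $X\Delta Y$, and we may exchange $x$ in the pair $(X,W)$.
This gives $X-x+z\in\F$ for some $z\in\{b,y,\emptyset\}$. Here $z\neq y$ by
(\ref{eq:no}), and if $z=b$ then (\ref{eq:claim}) holds.

In the remaining case $z=\emptyset\neq b$, so that $X-x\in\F$. The pair
$(W,\,X-x)$ has distance $|X\Delta W|-1<d$. Exchanging $b$ in this pair gives
$t\in\{a,\emptyset\}$ with
\[
 W-b+t\in\F,\qquad X-x+b-t\in\F.
\]
By (\ref{eq:no}) we have $t\neq a$. Hence $t=\emptyset$, and (\ref{eq:claim})
is proved.

By $(*)$, the quadruple $(\F^\bullet,\overline{Y},\overline{X},x)$ is also a
counterexample of distance $d$, and $(a,b)$ is feasible for
$(\overline{Y},\overline{X})$ in $\F^\bullet$. For this counterexample
(\ref{eq:claim}) reads $\overline{Y}-x+b\in\F^\bullet$, that is, $Y+x-b\in\F$.
Together with (\ref{eq:claim}) this makes $(x,b)$ feasible for $(X,Y)$ in $\F$,
a contradiction.
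\end{pf}

\subsection{The characterization}\label{sec:char}

For $u:2^E\to\mathbb{R}$ and an interval $I$, let ${\bf C}_u(I)$ be the family
of maximizers of $u$ on $I$. The {\it neighborhood} of $Z\subseteq E$ is
\[
 {\bf N}(Z)=\{Z-a+b\mid a\in Z\cup\{\emptyset\},\
 b\in(E\setminus Z)\cup\{\emptyset\}\}.
\]

\begin{theorem}[{\cite[Theorem~2.11]{FKY}}]\label{th:char}
A function $u:2^E\to\mathbb{R}$ is ordinally w-concave if and only if every
interval $I$ has the following two properties.
\begin{itemize}
\item[{\bf (M)}] The family ${\bf C}_u(I)$ is an \Mn-convex set.
\item[{\bf (N)}] Every $Z\in I$ that maximizes $u$ on ${\bf N}(Z)\cap I$
belongs to ${\bf C}_u(I)$.
\end{itemize}
\end{theorem}

\begin{pf}
{\sl The only-if part}\/: Let $u$ be ordinally w-concave and let $I$ be an
interval. Apply Definition~\ref{def:w} to distinct $X,Y\in{\bf C}_u(I)$. Both
exchanged sets lie in $I$, so (i) and (ii) are impossible. By (iii) both lie in
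${\bf C}_u(I)$. Thus ${\bf C}_u(I)$ satisfies $(\dagger)$, and
Proposition~\ref{prop:exchange} gives {\bf (M)}.

Next let $X\in I\setminus{\bf C}_u(I)$. Take $Y\in{\bf C}_u(I)$ nearest to $X$,
and let $(a,b)$ be as in Definition~\ref{def:w}. The set $Y+a-b$ lies in $I$
and is nearer to $X$ than $Y$ is, so $u(Y+a-b)<u(Y)$. This excludes (ii) and
(iii). Hence $u(X)<u(X-a+b)$ with $X-a+b\in{\bf N}(X)\cap I$, which proves
{\bf (N)}.

{\sl The if part}\/: Given $X\neq Y$, put $I=[X\cap Y,X\cup Y]$. The members of
${\bf N}(X)\cap I$ other than $X$ are exactly the sets $X-a+b$ with $(a,b)$ an
exchange pair for $(X,Y)$. So if $X\notin{\bf C}_u(I)$, then {\bf (N)} yields a
pair satisfying (i). In the same way, if $Y\notin{\bf C}_u(I)$, it yields a
pair satisfying (ii). If $X,Y\in{\bf C}_u(I)$, then by {\bf (M)} and the if
part of Proposition~\ref{prop:exchange} some exchange pair for $(X,Y)$ is
feasible in ${\bf C}_u(I)$, and this pair satisfies (iii).
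\end{pf}

\begin{remark}{\rm
The choice of a nearest maximizer is taken from \cite[Theorem~2.4]{FKY}, and
the optimality criterion {\bf (N)} goes back to \cite[Theorem~4.2]{MS2003}.
If $u$ is ordinally w-concave and $u(X)<u(Y)$, then {\bf (N)} on
$[X\cap Y,X\cup Y]$ gives an exchange pair $(a,b)$ for $(X,Y)$ with
$u(X)<u(X-a+b)$. Taking for $Y$ a global maximizer, we recover Theorem~2.4 and
Corollary~2.5 of \cite{FKY} as well.
\pend}
\end{remark}

\section{Discussions}\label{sec:discussions}

\subsection{Domains and values of functions}

Following \cite[Section~4.2]{FKY}, let $u:2^E\to\mathbb{R}\cup\{-\infty\}$ have
a nonempty effective domain ${\bf Q}=\{X\mid u(X)>-\infty\}$, and impose
Definition~\ref{def:w} only on $X,Y\in{\bf Q}$. Theorem~\ref{th:char} then holds
with $I$ ranging over the intervals that meet ${\bf Q}$, and with
$Z\in I\cap{\bf Q}$ in {\bf (N)}.

The proof is unchanged. For such an interval we have
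${\bf C}_u(I)\subseteq{\bf Q}$, so the only-if part applies
Definition~\ref{def:w} only to members of ${\bf Q}$. The if part uses only the
intervals $[X\cap Y,X\cup Y]$ with $X,Y\in{\bf Q}$, and uses {\bf (N)} only at
$X$ and $Y$. It is not necessary that ${\bf Q}$ contain the empty set. Since
function values are only compared, $\mathbb{R}$ may also be replaced by any
totally ordered set.

When $u$ is constant on ${\bf Q}$, ordinal w-concavity is precisely
$(\dagger)$ for ${\bf Q}$, and {\bf (M)} for $I=2^E$ says that ${\bf Q}$ is
\Mn-convex. Any proof of the theorem in this generality must therefore
establish the only-if part of Proposition~\ref{prop:exchange}.

\subsection{Related exchange arguments}

For families of sets of equal size, Proposition~\ref{prop:exchange} is the
combination of two classical facts: $(\dagger)$ characterizes the bases of a
matroid (see \cite[Theorem~1.5.2]{BGW}), and bases have the symmetric exchange
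property of Brualdi~\cite{Brualdi}. For such families the case $z=\emptyset$ of
our proof does not arise. Sets of different sizes cost just one more exchange,
that of $b$ in $(W,\,X-x)$.

Choosing a counterexample of least distance is a standard device in this
subject. Murota's survey \cite[Section~3.1]{Murota2021}, based on work of Murota
and Shioura, uses it to derive the \Mn-exchange property, for functions as well
as sets, from local exchange and connectivity conditions. That derivation goes
through four exchange properties distinguished by the sizes of the two sets.
Our argument needs no intermediate exchange property and never compares $|X|$
with $|Y|$.

The closest argument we know is due to Calvert, Dermenjian, Fink, and
Smith~\cite[Theorem~2.5]{CDFS}, who prove the analogue of
Proposition~\ref{prop:exchange} for $\Delta$-matroids. Their Lemma~2.8 opens
with the same moves as our proof of (\ref{eq:claim}): make a weak exchange,
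apply induction to the new set and the opposite end, and compare the outcome
with the starting set. Their full proof uses three inductions and known
theorems on even $\Delta$-matroids. In their setting both exchanged elements
may lie in $X\setminus Y$, so the conclusion is not that of
Definition~\ref{def:M}. In ours the weak exchange singles out one candidate $b$
to be paired with $x$, and complementation preserves this candidate. This is
what allows the proof to stop after (\ref{eq:claim}).

Bando, Imamura, and Kawase~\cite[Theorems~3 and~5]{BIK} obtain generalized
matroids from path-independent choice correspondences, which include those of
ordinally concave functions. This does not cover Theorem~\ref{th:char}, because
the choice correspondence of an ordinally w-concave function need not be
substitutable \cite[Appendix~A.1]{FKY}.

\section{Concluding Remarks}\label{sec:concluding}

The characterization of ordinal w-concavity follows from two extremal choices.
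\begin{enumerate}
\item A nearest maximizer shows that local maximizers are global.
\item A counterexample of least distance, together with its complement, turns
an arbitrary feasible pair $(a,b)$ into the required feasible pair $(x,b)$.
\end{enumerate}
Neither step uses polytopes, submodular functions, or any theorem about
matroids.

\end{document}
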